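\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\title{Nearly Downstream Orderings for the Boundary-Layer Preconditioner
with Lipschitz Convection Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

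\begin{abstract}
The boundary-layer preconditioner of MacLachlan, Madden and Nhan for
singularly perturbed convection-diffusion problems is a block Gauss-Seidel
sweep in the downstream direction. Its analysis requires a convection field
whose components do not change sign. For other fields a downstream ordering
may fail to exist, even if no streamline is closed. Alternating the direction
of lexicographic sweeps is not a complete remedy: we give a linear field for
which, on a uniform $N\times N\times N$ mesh with diffusion coefficient
$\eps\le N^{-3}$, it takes at least a multiple of $N^{1/6}$ such sweeps to
halve the error in the maximum norm.

We prove that every Lipschitz field, in any dimension $d\ge2$, nevertheless
admits a good ordering. Consider upwind differences on a uniform mesh, or on a
Shishkin mesh for exponential layers with exact solves on the layer blocks. If
the inverse of the system matrix is bounded in the maximum norm, then one
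fixed ordering, computable in almost linear time, halves the error in that
norm every $\Oh(1+\eps N^2)$ sweeps. Parabolic layers add a term
$\Oh(\sqrt{\eps}N\ln N)$. An example on uniform meshes shows that the
dependence on the Lipschitz constant and on $\eps N^2$ is optimal. For upwind
finite volumes on arbitrary Voronoi meshes, we prove an analogous bound for
the expected error at each node, when a new random ordering is drawn for every
sweep.
\end{abstract}

\noindent\textbf{Key words.} Singularly Perturbed Differential Equations;
Upwind Discretization; Preconditioning; Gauss-Seidel Iteration; Downwind
Numbering

\smallskip
\noindent\textbf{AMS subject classifications.} 65F08, 65F10, 65N22

\section{Introduction}

This paper concerns the iterative solution of the linear systems that arise
when an upwind scheme is applied to
\begin{equation}\label{eq:pde}
 -\eps\Delta u-c(x)\cdot\nabla u+r(x)u=f \text{ in }(0,1)^d,
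 \qquad u=0\text{ on the boundary}.
\end{equation}
Throughout, $d\ge2$, $0<\eps\le1$ and $r\ge0$. Writing $|\cdot|$ for the
maximum norm on $\R^d$, we assume that there is a constant $L>0$ with
\begin{equation}\label{eq:lip}
 |c(x)-c(y)|\le L|x-y|\quad\text{for all }x,y\in[0,1]^d .
\end{equation}
The field may turn, recirculate or vanish.

For small $\eps$, such problems are commonly discretized on layer-adapted
meshes, such as those of Shishkin~\cite{MOS}. MacLachlan, Madden and
Nhan~\cite{MMN} designed a preconditioner for the resulting matrices. It is a
block Gauss-Seidel sweep, whose blocks are single nodes away from the layers,
mesh lines across the edge layers, and the whole of the corner region. For
$d=2$, with $c_1>0$, $c_2\ge0$ and an exact solve in the corner, they bound
the convergence factor on an $N\times N$ mesh by $K/(1+K)$, where
$K=\Oh(\eps N^2)$. The sign conditions make a lexicographic ordering
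\emph{downstream}: each block is visited after all of those on which it
depends through the convection term. The sweep then neglects only diffusion
terms. The analyses of Schwarz methods on Shishkin meshes in~\cite{ELST,ELT}
also treat flows with a fixed direction; see~\cite{SMZ} for a multigrid
approach to stabilized finite elements.

The conclusions of~\cite{MMN} suggest that, in more general settings, a
downstream ordering be constructed from the positions of the nodes and the
convection coefficients. We ask how far this is possible. \emph{Does every
Lipschitz field admit an ordering so close to downstream that the convergence
rate does not degrade as the mesh is refined, as long as $\eps N^2$ stays
bounded?} The difficulty is that the graph of convective dependencies may have
cycles. Every ordering must then neglect some convection terms, and these can
be of size $N$.

Orderings for convection-dominated problems have a long history. Their effect
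on model problems is analysed in~\cite{EC,HIKY}. Graph-based downwind
numberings, including ways to treat cycles, were developed
in~\cite{BW,HP,LeB}, and a weighted feedback arc set heuristic is used for
transport sweeps in~\cite{Haut}. The robustness of these methods is supported
mainly by experiments. Wang and Xu~\cite{WX} take the strongly connected
components of the graph as blocks, and prove rapid convergence in one and two
dimensions when these blocks are solved exactly. However, one component can
contain a fixed fraction of all unknowns, even for a linear field without
closed streamlines (Proposition~\ref{prop:giant}). Another standard device is
to sweep lexicographically in each of the $2^d$ orientations in
turn~\cite{ESW}, as is also done for eikonal equations~\cite{Zhao}. There, the
number of sweeps is usually related to how often a characteristic changes
orthant~\cite{CV}. We show that, for \eqref{eq:pde}, this number can grow at
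least like $N^{1/6}$ although all characteristics are straight lines
(Proposition~\ref{prop:alt}).

Related questions have been studied for general directed graphs with $n$
vertices. Cycles can be broken at a cost within a factor
$\Oh(\log n\log\log n)$ of a fractional optimum~\cite{Sey,ENSS}, and random
decompositions with the same loss are known~\cite{BFHL}. There are also
randomized solvers of nearly linear cost for directed Laplacian
systems~\cite{Cohen}, which are not based on Gauss-Seidel orderings. We know
of no earlier mesh-independent bound for Gauss-Seidel, with prescribed blocks,
that covers general Lipschitz fields.

We give two such bounds, both in terms of the stability constant
$T=\|A^{-1}\|_\infty$ of the system matrix. The first,
Theorem~\ref{thm:main}, is for upwind differences on tensor-product meshes,
with the blocks of~\cite{MMN} solved exactly. On a uniform mesh, it provides a
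single ordering that halves the error in the maximum norm within
\[
 C\bigl(1+(L+\eps N^2)T\bigr)
\]
sweeps, where $C$ depends only on $d$. Neither $L$ nor $\eps N^2$ can be
replaced here by a quantity of lower order. On a Shishkin mesh with layer
regions of width $\tau$, and for bounded $L$ and $T$, the count is
$\Oh(1+\eps N^2+\tau N)$. The ordering cuts cycles along nested families of
planes that are transverse to the flow, and the proof rests on a barrier
function. The second bound, Theorem~\ref{thm:random}, is for point
Gauss-Seidel on arbitrary sets of nodes, under an angle condition that upwind
finite volumes on Voronoi meshes always satisfy. It uses a new random ordering
for each sweep, and controls the expected error at each node.

\paragraph{Outline.} Section~\ref{sec:tensor} treats tensor-product meshes.
The scheme, the blocks and the ordering are described in
Sections~\ref{sec:disc}--\ref{sec:prec}, and the main theorem is proved in
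Section~\ref{sec:theory}. Section~\ref{sec:examples} shows that it is sharp,
and contains the two examples mentioned above. Section~\ref{sec:unstructured}
deals with unstructured meshes, and Section~\ref{sec:concl} lists some
remaining questions.

\section{Tensor-product meshes}\label{sec:tensor}

We write $\|\cdot\|$ for the maximum norm of a mesh function and for the
induced matrix norm, $\one$ for the vector of ones, $e_i$ for the coordinate
vectors of $\R^d$, and $a_+=\max\{a,0\}$. Inequalities between vectors or
matrices hold entrywise. The letter $C$ denotes a positive constant that
depends only on $d$.

\subsection{Discretization}\label{sec:disc}

Let $x$ be one of the $n$ interior nodes of a tensor-product mesh on
$[0,1]^d$. Its neighbours in direction $i$ are $x\pm h_i^\pm e_i$, and we put
$\bar h_i=(h_i^++h_i^-)/2$. Define
\begin{equation}\label{eq:scheme}
\begin{aligned}
 \cD v(x)&=\sum_{i=1}^d\sum_\pm\frac{1}{h_i^\pm\bar h_i}
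   \bigl(v(x)-v(x\pm h_i^\pm e_i)\bigr),\\
 \cC v(x)&=\sum_{i=1}^d\sum_\pm\frac{(\pm c_i(x))_+}{h_i^\pm}
   \bigl(v(x)-v(x\pm h_i^\pm e_i)\bigr).
\end{aligned}
\end{equation}
The upwind matrix $A$ represents $\eps\cD+\cC+r$ with zero boundary values. It
is a nonsingular M-matrix with $A\one\ge0$. We set
\[
 T=\|A^{-1}\|.
\]
The usual barrier arguments bound $T$ in many cases. If $r\ge r_0>0$, then
$T\le1/r_0$ for every field. If $c\cdot\nabla\phi\ge2$ for some
$\phi\in C^2([0,1]^d)$, then the barrier $\max\phi-\phi$ gives
$T\le\max\phi-\min\phi$ once $\eps$ and the meshwidths are small enough. The
estimates below hold whatever the value of $T$.

\subsection{Layer-adapted meshes and their blocks}\label{sec:mesh}

In each of the $d$ one-dimensional meshes, let every interval be labelled as
either a \emph{layer} interval or a \emph{coarse} interval. A \emph{cluster}
is a maximal set of interior mesh points connected by layer intervals, and may
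be a single point. A \emph{block} is a product of $d$ clusters. Thus,
neighbouring nodes in different blocks are joined by a coarse interval. On a
uniform mesh we label all intervals as coarse, so that the blocks are the
nodes. On a two-dimensional Shishkin mesh, the natural labelling gives the
points, lines and corner of~\cite{MMN}.

Fix $0<h\le H\le1$ such that every coarse interval has length at least $h$,
while every interval and every cluster has diameter at most $H$. Put
\[
 \kappa=H/h.
\]
No lower bound is placed on the layer intervals. The \emph{representative} of
a block is its node with the smallest coordinates. We write $\hat x$ for the
representative of the block containing $x$, so that $|x-\hat x|\le H$.

\subsection{The preconditioner}\label{sec:prec}

Given an ordering of the blocks, we form $M$ from $A$ by dropping each entry
$A_{xy}$ for which the block of $y$ comes later than that of $x$. Solving with
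$M$ is one block Gauss-Seidel sweep, with exact solves on the blocks. Write
\[
 R=M-A\ge0,\qquad G=I-M^{-1}A=M^{-1}R,\qquad K=\|A^{-1}R\| .
\]

If $c_j(x)\ne0$, the \emph{upwind neighbour} of $x$ in direction $j$ is the
one that has a nonzero coefficient in $\cC v(x)$. The \emph{convection graph}
has the blocks as its vertices, with an arc from the block of $x$ to the block
of $y$ whenever $y$ is an upwind neighbour of $x$ in a different block. A
downstream ordering, in which every arc points to an earlier block, exists
precisely when this graph is acyclic.

To break cycles we use cells whose faces are transverse to the flow. A
\emph{level} is a number $s\in\{1,\frac12,\frac14,\dots\}$ with $s\ge H$. For
a level $s$ and a point $a\in s\Z^d\cap[0,1]^d$, choose $i$ with
$|c_i(a)|=|c(a)|$, and define
\[
 P(a,s)=\bigl\{z\in\R^d:\ |\nu\cdot(z-a)|\le2s
 \text{ for all }\nu=2e_i\pm e_l,\ l\ne i\bigr\}.
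\]
We call this cell \emph{admissible} if $|c(a)|\ge35Ls$. Let $\cN$ be the set
of all vectors $2e_i\pm e_l$ with $i\neq l$, and note that
$|\nu\cdot v|\le3|v|$ for $\nu\in\cN$. The cells have two properties, both
immediate from the definition.
\begin{itemize}
\item[(P1)] $P(a,s)$ contains the cube $|z-a|\le s/2$, and is contained in the
cube $|z-a|\le2s$.
\item[(P2)] For each $z\in\partial P(a,s)$, there is a $\nu\in\cN$ with
$\nu\cdot z\in s\Z$ and $|\nu\cdot c(a)|\ge|c(a)|$.
\end{itemize}

The ordering is found by refining an ordered list of disjoint classes of
blocks. Two operations are used, and each replaces every class, in its
position in the list, by a list of subclasses.
\begin{description}
\item[Sort:] The subclasses are the strongly connected components of the
subgraph induced by the class. They are arranged so that every arc between two
of them points to the earlier one.
\item[Cut$(s)$:] Two blocks of a class stay together if and only if their
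representatives lie in the same admissible cells of level $s$. The subclasses
are arranged in any order.
\end{description}

\begin{algorithm}\label{alg:order}
Start with one class containing all blocks, and apply Sort. For each level
$s$, in decreasing order, apply Cut$(s)$ and then Sort. Finally, order the
blocks within each class arbitrarily.
\end{algorithm}

The first Sort is the partition used in~\cite{WX}. It already produces a
downstream ordering if there is one. In particular, for $d=2$ and $c_1,c_2>0$,
we recover the idealized preconditioner $\hat M$ of~\cite[\S3.1]{MMN}. Each
Sort costs $\Oh(n)$ operations by Tarjan's algorithm~\cite{Tarjan}. So does
each Cut, because a point lies in at most $5^d$ cells of one level. The total
cost is therefore $\Oh(n\ln(2/H))$.

\subsection{Theory}\label{sec:theory}

We first record that $K$ determines the number of sweeps, up to a constant
factor.

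\begin{lemma}\label{lem:split}
Let $A$ be any nonsingular M-matrix with $A\one\ge0$, and let $M$ be obtained
by dropping some of its off-diagonal entries. Then $G\ge0$, $G\one\le\one$,
$\rho(G)\le K/(1+K)$, and
\begin{equation}\label{eq:decay}
 kG^k\one\le A^{-1}R\one\quad\text{for all }k\ge1.
\end{equation}
The least $k_*\geq 1$ with $\|G^{k_*}\|\le1/2$ satisfies $K/2\le k_*\le2K+1$.
\end{lemma}

\begin{proof}
The matrix $M$ is a nonsingular M-matrix, so $A=M-R$ is a regular splitting.
Hence $G\ge0$ and $\rho(G)=\rho(A^{-1}R)/(1+\rho(A^{-1}R))$; see
\cite[\S3.6]{Varga}. This gives the bound on $\rho(G)$, and shows that
$A^{-1}R=(I-G)^{-1}G=\sum_{k\ge1}G^k$. From $R\one\le M\one$ we get
$G\one\le\one$. The vectors $G^k\one$ therefore decrease with $k$, which
yields \eqref{eq:decay} and the upper bound on $k_*$. Finally,
$K\le\sum_{k\ge0}2^{-\lfloor k/k_*\rfloor}=2k_*$.
\end{proof}

The estimate $K\le T\|R\|$, used in~\cite{MMN}, is no longer sufficient, since
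$R$ may have entries of order $1/h$. We need to know where the large entries
lie. It is convenient to state this in terms of a smoothed field. Extend $c$
to $\R^d$ by composing it with the coordinatewise projection onto $[0,1]^d$,
which preserves \eqref{eq:lip}. Let $b$ be the convolution of this extension
with a standard mollifier supported in $|z|\le H$. Then $b$ satisfies
\eqref{eq:lip} on $\R^d$, and
\begin{equation}\label{eq:b}
 |b-c|\le LH,\qquad|\partial_i\partial_lb|\le CL/H .
\end{equation}

For an interior node $x$, let $J(x)$ be the set of directions $j$ such that
$|c_j(x)|\ge74LH$, and the upwind neighbour of $x$ in direction $j$ lies in a
block that Algorithm~\ref{alg:order} places later than the block of $x$.

\begin{lemma}\label{lem:where}
If $j\in J(x)$, then there are a level $s$ and a vector $\nu\in\cN$ such that
\begin{equation}\label{eq:where}
 37Ls\le|c_j(x)|<74Ls,\qquad
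 \dist(\nu\cdot x,s\Z)\le6H,\qquad
 |\nu\cdot b(x)|\ge\tfrac12|b(x)| .
\end{equation}
\end{lemma}

\begin{proof}
Let $y$ be the upwind neighbour, and put $\alpha=|c_j(x)|$. We claim that, if
the blocks of $x$ and $y$ share a class after the Sort that follows Cut$(t)$,
then $\alpha<37Lt$.

Suppose instead that $\alpha\ge37Lt$. Choose $a\in t\Z^d\cap[0,1]^d$ with
$|a-\hat x|\le t/2$. Then $|a-x|\le3t/2$, so $|c(a)|\ge35Lt$. Thus $P(a,t)$ is
admissible, and it contains $\hat x$ by (P1). After Cut$(t)$, it contains the
representative of every block in the class of $x$. Every node $z$ of these
blocks therefore satisfies $|z-x|\le H+2t+3t/2<5t$, and so $c_j(z)$ has the
same sign as $c_j(x)$. Within this class, all arcs in direction $j$ change the
$j$th coordinate of the representative in the same sense, while the other arcs
leave it unchanged. Hence the arc from the block of $x$ to that of $y$ lies on
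no cycle in the class, and Sort separates its ends. This proves the claim. In
the same way, the first Sort separates the two blocks if $\alpha>L$, since
$c_j$ then has one sign on $[0,1]^d$.

Now consider the step at which the two blocks are separated. It is not a Sort,
because that would place the block of $y$ earlier. It is not the final step,
because the smallest level is less than $2H$, and the claim would give
$\alpha<74LH$. So it is Cut$(t)$ for some level $t$. The blocks shared a class
after the preceding Sort, whence $\alpha<74Lt$. Let $s$ be the power of two
with $37Ls\le\alpha<74Ls$. Then $H<s\le t$, so $s$ is a level and
$t\Z\subset s\Z$.

Some admissible cell $P(a,t)$ contains exactly one of $\hat x$ and $\hat y$.
Both points are within $2H$ of $x$, so there is a $z\in\partial P(a,t)$ with
$|z-x|\le2H$. Take $\nu$ from (P2). Then $\dist(\nu\cdot x,s\Z)\le6H$.
Moreover, $|x-a|\le4t$, so that $|b(x)-c(a)|\le5Lt$. Since $|c(a)|\ge35Lt$,
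\[
 |\nu\cdot b(x)|\ge|c(a)|-15Lt\ge\tfrac12\bigl(|c(a)|+5Lt\bigr)
 \ge\tfrac12|b(x)|. \qedhere
\]
\end{proof}

So dropped entries of size about $Ls/h$ lie in slabs of thickness $\Oh(H)$,
which are spaced about $s$ apart and are crossed transversally by the flow.
This suggests that their average along a streamline is $\Oh(\kappa L)$. The
next lemma makes this precise, without losing a factor for the number of
levels.

\begin{lemma}\label{lem:barrier}
There is a function $\psi:\R^d\to[0,C]$ such that, at every interior node,
\begin{equation}\label{eq:barrier}
 (\eps\cD+\cC)\psi(x)\ge\frac1{200H}\sum_{j\in J(x)}|c_j(x)|
 -C\Bigl(L+\frac\eps{H^2}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} For each level $s$, define on $\R$
\[
 g_s(\xi)=\exp\Bigl(-\frac{\dist(\xi,s\Z)}{100H}\Bigr),\qquad
 \Phi_s(\xi)=\frac1H\int_0^\xi\bigl(\bar g_s-g_s(\xi')\bigr)\,d\xi',
\]
where $\bar g_s\le200H/s$ is the mean of $g_s$ over a period. Then $\Phi_s$ is
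$s$-periodic, $|\Phi_s|\le200$, $|\Phi_s'|\le1/H$, and $\Phi_s'$ has Lipschitz
constant at most $1/H^2$.

Fix a smooth function $\eta:\R\to[0,1]$ that equals one for $36\le|\xi|\le75$
and vanishes unless $20\le|\xi|\le100$. For $\nu\in\cN$, fix a smooth function
$\zeta_\nu:\R^d\setminus\{0\}\to[0,1]$, positively homogeneous of degree zero,
that equals one where $|\nu\cdot v|\ge|v|/2$ and vanishes where
$|\nu\cdot v|\le|v|/4$. Put
\[
 \chi_{j\nu}(v)=\frac{\eta(v_j)\,\zeta_\nu(v)}{\nu\cdot v},
\]
with the value zero where $\nu\cdot v=0$. The function
$\zeta_\nu(v)/(\nu\cdot v)$ is smooth away from the origin and homogeneous of
degree $-1$, and $|v|\ge20$ on the support of $\chi_{j\nu}$. Hence
$\chi_{j\nu}$ is smooth, and it and its first and second derivatives are
bounded by $C/|v|$. For each triple $(j,\nu,s)$, let
\[
 w_{j\nu s}(z)=\chi_{j\nu}\Bigl(\frac{b(z)}{Ls}\Bigr),\qquad
 \psi_{j\nu s}(z)=w_{j\nu s}(z)\,\Phi_s(\nu\cdot z).
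\]
We take $\psi$ to be the sum of all $\psi_{j\nu s}$, plus a constant.

\emph{Size of the terms.} Fix $x\in\R^d$, and let $Q$ be the cube
$|z-x|\le H$. Call a triple \emph{active} if $w=w_{j\nu s}$ does not vanish
identically on $Q$. For an active triple, $s\ge H$ implies that
\begin{equation}\label{eq:active}
 19Ls\le|b_j(x)|\le101Ls .
\end{equation}
Thus at most three levels are active for each $j$ and $\nu$, and at most $C$
triples are active in all. It also follows that $LH\le Ls\le|b(x)|/19$, so
that
\begin{equation}\label{eq:compare}
 |c(x)-b(x)|\le\tfrac1{19}|b(x)|,\qquad
 |b(z)|\ge\tfrac{18}{19}|b(x)|\quad\text{for }z\in Q.
\end{equation}
By the chain rule and \eqref{eq:b}, we have on $Q$
\begin{equation}\label{eq:w}
 |w|\le\frac{CLs}{|b(x)|}\le C,\qquad
 |\partial_iw|\le\frac{CL}{|b(x)|}\le\frac CH,\qquad
 |\partial_i^2w|\le\frac{CLs}{|b(x)|}\Bigl(\frac1{s^2}+\frac1{sH}\Bigr)
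 \le\frac C{H^2}.
\end{equation}
In particular, the sum of the $\psi_{j\nu s}$ is bounded by $C$, and the
additive constant can be chosen so that $0\le\psi\le C$.

From now on, $x$ is an interior node. Its stencil lies in $Q$, so only active
triples contribute to the left side of \eqref{eq:barrier}. For these,
$\partial_i\psi_{j\nu s}$ has Lipschitz constant at most $C/H^2$ in direction
$i$ on $Q$. Hence $|\cD\psi_{j\nu s}(x)|\le C/H^2$.

\emph{The convection term.} For an active triple, and an upwind neighbour $y$
of $x$, write
\[
 \psi_{j\nu s}(x)-\psi_{j\nu s}(y)
 =w(x)\bigl(\Phi_s(\nu\cdot x)-\Phi_s(\nu\cdot y)\bigr)
 +\bigl(w(x)-w(y)\bigr)\Phi_s(\nu\cdot y).
\]
By \eqref{eq:compare} and \eqref{eq:w}, the last term contributes at most $CL$
in absolute value to $\cC\psi_{j\nu s}(x)$. By the mean value theorem, the
first term contributes
\[
 \frac{w(x)}H\sum_{i=1}^d c_i(x)\nu_i\bigl(g_s(\xi_i)-\bar g_s\bigr),
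 \qquad\text{where }|\xi_i-\nu\cdot x|\le2H .
\]
The part containing $\bar g_s$ is also at most $CL$ in absolute value, since
$|w(x)|\,|c(x)|\le CLs$ and $\bar g_s\le200H/s$. Therefore
\[
 \cC\psi_{j\nu s}(x)\ge I_{j\nu s}-CL,\qquad
 I_{j\nu s}=\frac{w(x)}H\sum_{i=1}^d c_i(x)\nu_i\,g_s(\xi_i).
\]
Put $g=g_s(\nu\cdot x)$. Then $|g_s(\xi_i)-g|\le(e^{0.02}-1)g\le0.021g$, and
\eqref{eq:compare} gives
\[
 \Bigl|\sum_{i=1}^d c_i(x)\nu_i\,g_s(\xi_i)-g\,\nu\cdot b(x)\Bigr|
 \le\Bigl(\frac3{19}+0.063\cdot\frac{20}{19}\Bigr)g\,|b(x)|
 \le\frac g4|b(x)| .
\]
If $w(x)\ne0$, then $w(x)$ has the sign of $\nu\cdot b(x)$, and
$|\nu\cdot b(x)|\ge|b(x)|/4$. In all cases, therefore,
\begin{equation}\label{eq:I}
 I_{j\nu s}\ge\frac{g\,|w(x)|}H
 \Bigl(|\nu\cdot b(x)|-\tfrac14|b(x)|\Bigr)\ge0 .
\end{equation}

Finally, let $j\in J(x)$, and take $\nu$ and $s$ from Lemma~\ref{lem:where}.
Then $36Ls\le|b_j(x)|\le75Ls$ and $|\nu\cdot b(x)|\ge|b(x)|/2$, so that
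$w(x)=Ls/(\nu\cdot b(x))$. Also, $g\ge e^{-0.06}$. For this triple,
\eqref{eq:I} gives
\[
 I_{j\nu s}\ge\frac{e^{-0.06}Ls}{2H}\ge\frac{|c_j(x)|}{200H}.
\]
Summing over the active triples proves \eqref{eq:barrier}.
\end{proof}

The main theorem now follows from the discrete maximum principle.

\begin{theorem}\label{thm:main}
Let $c$ satisfy \eqref{eq:lip}, and let $A$ be the upwind matrix on a
tensor-product mesh, with blocks, $h$ and $\kappa$ as in
Section~\ref{sec:mesh}. Let $M$ be the block Gauss-Seidel preconditioner, with
exact block solves, for the ordering of Algorithm~\ref{alg:order}. Then
\begin{equation}\label{eq:main}
 K=\|A^{-1}(M-A)\|\le
 C\Bigl(\kappa+\Bigl(\kappa L+\frac\eps{h^2}\Bigr)\|A^{-1}\|\Bigr),
\end{equation}
where $C$ depends only on $d$. Moreover, $\rho(G)\le K/(1+K)$, and
$\|G^k\|\le2^{-\lfloor k/(2K+1)\rfloor}$ for all $k\ge0$.
\end{theorem}

\begin{proof}
Every dropped entry couples two nodes across a coarse interval. Its diffusive
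part is thus at most $2\eps/h^2$. Each row has at most one dropped convective
part for each direction $j$. This is at most $|c_j(x)|/h$, and it is less than
$74\kappa L$ unless $j\in J(x)$. Hence
\[
 (R\one)(x)\le\frac{4d\eps}{h^2}+74d\kappa L
 +\frac1h\sum_{j\in J(x)}|c_j(x)| .
\]
Since $r\ge0$ and $\psi\ge0$, including on the boundary, the restriction of
$\psi$ to the interior nodes satisfies $A\psi\ge(\eps\cD+\cC)\psi$. Using
Lemma~\ref{lem:barrier} and $\kappa/H^2\le1/h^2$, we obtain
\[
 R\one\le200\kappa\,A\psi+C\Bigl(\kappa L+\frac\eps{h^2}\Bigr)\one .
\]
Multiplying by $A^{-1}\ge0$ gives \eqref{eq:main}. The other statements follow
from Lemma~\ref{lem:split}.
\end{proof}

On the standard Shishkin meshes, with $N$ intervals in each direction and a
layer region at one or both ends, the coarse intervals have lengths between
$1/N$ and $2/N$. Let $\tau$ be the largest width of a layer region, with
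$\tau=0$ for a uniform mesh. Taking $h=1/N$ and $H=\max\{2/N,\tau\}$ gives the
following.

\begin{corollary}\label{cor:shishkin}
On such meshes, for bounded $L$ and $T$, the preconditioner of
Theorem~\ref{thm:main} has $K=\Oh(1+\eps N^2+\tau N)$. This is
$\Oh(1+\eps N^2)$ for exponential layers, where $\tau=\Oh(\eps\ln N)$. It is
$\Oh(1+\eps N^2+\sqrt\eps N\ln N)$ if there are parabolic layers, where
$\tau=\Oh(\sqrt\eps\ln N)$.
\end{corollary}

\begin{remark}
The bound carries over to GMRES with right preconditioning and no restarts.
Let $U$ be the discrete solution, and start from zero. The Euclidean norm of
the $k$th GMRES residual is at most that of the stationary residual
$AG^kU=R(G^{k-1}-G^k)U$, and so at most
$2\sqrt n\,\|R\|\,\|G^{k-1}\|\,\|U\|$. For a fixed field on the meshes of
Corollary~\ref{cor:shishkin}, $\|R\|=\Oh(N^2)$ uniformly in $\eps$. For any
fixed $p$, the tolerance $N^{-p}\|U\|$ is therefore met in
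$\Oh((1+K)\ln N)$ iterations.
\end{remark}

\subsection{Examples}\label{sec:examples}

In this section the mesh is uniform, with $N$ intervals in each direction, and
the blocks are the nodes. Our first example has $T\le1$, so that
Theorem~\ref{thm:main} gives $K\le C(1+L+\eps N^2)$. For $L\ge1$, no ordering
improves on this by more than a constant factor.

\begin{proposition}\label{prop:sharp}
Let $d=2$, $r=1$ and $c=L(\frac12-x_2,\;x_1-\frac12)$. Suppose that $N$ is a
multiple of $4$ and that $16\eps+4L/N\le1/4$. Then every ordering of the nodes
has $K\ge L/128+\eps N^2/8$.
\end{proposition}

\begin{proof}
Since $c_i$ does not depend on $x_i$, the transpose $A^{\top}$ is the upwind
matrix for the field $-c$. Let $x^0=(\frac12,\frac12)$ and
$v=\frac34-4\|x-x^0\|_2^2$. For the field $-c$, we find that $\cD v=16$ and
$\cC v=4(|c_1|+|c_2|)/N\le4L/N$. As $v<0$ on the boundary, it follows that
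$A^{\top}v\le\one$. Hence $w=A^{-\top}\one$ is non-negative, and
$w\ge v\ge1/4$ on the square $S=\{|x-x^0|\le1/4\}$.

For $1\le m\le N/4$, the nodes with $|x-x^0|=m/N$ form a cycle of the
convection graph, on which every convective coefficient equals $Lm$. At least
one of these is dropped. In addition, $S$ contains at least $N^2/2$ mesh
edges, and on each of them one diffusive coefficient $\eps N^2$ is dropped.
Therefore
\[
 N^2K\ge\one^{\top}A^{-1}R\one=w^{\top}R\one
 \ge\frac14\Bigl(\frac{LN^2}{32}+\frac{\eps N^4}2\Bigr). \qedhere
\]
\end{proof}

Next, we show that cycles cannot be avoided by excluding recirculation, nor
cheaply absorbed into blocks.

\begin{proposition}\label{prop:giant}
Let $d=3$, $r=0$ and $c=(1,1,1)+8(x_3-x_2,\;x_1-x_3,\;x_2-x_1)$. Every
streamline leaves the cube, and $T\le1$. If $N$ is a multiple of $7$, the
convection graph has a strongly connected component with more than $(N/7)^3$
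nodes.
\end{proposition}

\begin{proof}
The function $v=1-(x_1+x_2+x_3)/3$ satisfies $0\le v\le1$, $\cD v=0$ and
$\cC v=-c\cdot\nabla v=1$, which gives the first two statements. Now measure
coordinates in units of $1/7$. Then $c_1>0$ if $x_3\ge x_2$, and $c_1<0$ if
$x_3\le x_2-1$, with cyclic analogues for $c_2$ and $c_3$. In the box
$[1,2]\times[3,4]\times[5,6]$, the signs of $c$ are $(+,-,+)$. So every node
of the box lies on a directed path from $(1,4,5)$ to $(2,3,6)$. The directed
path
\[
 (2,3,6)\to(5,3,6)\to(5,3,1)\to(5,4,1)\to(1,4,1)\to(1,4,5),
\]
taken along mesh lines, leads back to the start.
\end{proof}

The last example concerns lexicographic sweeps, in which the axes may be taken
in any order and with any orientation. Its characteristics are straight lines,
its convection graph is acyclic, and the barrier $1-x_1$ shows that $T\le1$.
The proof uses the interpretations of upwinding~\cite{DL} and of
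Gauss-Seidel~\cite{GV} in terms of Markov chains.

\begin{proposition}\label{prop:alt}
Let $d=3$, $r=0$ and $c=(1,1,x_1-x_2)$. There is a $\gamma>0$ such that, for
all sufficiently large even $N$ and all $\eps\le N^{-3}$, the iteration
matrices of any $k\le\gamma N^{1/6}$ lexicographic sweeps satisfy
$\|G_k\cdots G_1\|>1/2$.
\end{proposition}

\begin{proof}
Let $X$ be the continuous-time Markov chain that jumps to each neighbour at a
rate equal to the corresponding coefficient in $\eps\cD+\cC$, and stops at the
boundary. Call a jump dropped, in a given sweep, if its matrix entry is
dropped. Consider the probability that the chain started at $x$ makes a
dropped jump, and that the first such jump lands at $y$. Conditioning on the
first jump shows that these probabilities solve $MG=R$, so they are the
entries $G_{xy}$. Hence $(G_k\cdots G_1\one)(x)$ is the probability that the
chain makes a jump dropped in sweep $k$, later one dropped in sweep $k-1$, and
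so on down to sweep $1$.

A lexicographic sweep drops either all upward or all downward jumps in $x_3$.
Call a time interval \emph{good} if it contains jumps of both kinds. It
suffices to show that, with probability greater than $1/2$, the chain started
at the centre of the cube has $\gamma N^{1/6}$ disjoint good intervals before
it reaches the boundary.

The total convective rate is at most $3N$, and the total diffusive rate is at
most $6/N$. So, with probability $1-o(1)$, the chain makes fewer than $N/2$
jumps up to time $1/10$, and none of them is diffusive. At the cost of an
error $o(1)$, we may therefore use the following model up to that time. The
process $S=N(X_1-X_2)$ is a symmetric simple random walk on $\Z$, starting at
$0$ and jumping at total rate $2N$. Given $S$, upward and downward jumps occur
at rates $S_+$ and $(-S)_+$.

Let $m=\lceil N^{1/3}\rceil$. Divide time into \emph{stages}, each of which
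ends when $S$ is at distance $m$ from its value at the start of the stage.
Since $S^2-2Nt$ is a martingale, a stage has mean duration $m^2/(2N)$. By
Kolmogorov's inequality, it lasts at least $m^2/(4N)$ with probability at
least $1/2$. The values of $S/m$ at the ends of the stages form a simple
random walk $Y$. The returns of $Y$ to zero divide the process into
independent, identically distributed excursions. With probability $1/4$, an
excursion begins with the values $Y=0,1,2$, and then $S\ge m$ throughout its
third stage. So an excursion contains an upward jump with probability at least
\[
 \tfrac14\cdot\tfrac12\bigl(1-e^{-m^3/(4N)}\bigr)>\tfrac1{40}.
\]
The same holds for downward jumps. A pair of consecutive excursions is
therefore good with probability at least $1/1600$.

Put $q=\lfloor N/(50m^2)\rfloor$. By Markov's inequality, the first $q$ stages
end by time $1/10$ with probability at least $0.9$. The index of the $l$th
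return of $Y$ to zero, divided by $l^2$, converges in distribution
\cite[Chap.~III]{Feller}. So there is a $\gamma'>0$ such that, for large $q$,
the first $q$ stages contain $l=\lfloor\gamma'\sqrt q\rfloor$ disjoint pairs
of excursions with probability at least $0.9$. By the law of large numbers, at
least $l/2000$ of the first $l$ pairs are good with probability $1-o(1)$. All
of these events occur together with probability at least $0.8-o(1)$. Since
$q\sim N^{1/3}/50$, the result follows.
\end{proof}

\section{Unstructured meshes}\label{sec:unstructured}

Lemma~\ref{lem:where} relies on the mesh edges being parallel to the axes. We
now let the nodes be any set of $n$ points in $[0,1]^d$, and consider point
Gauss-Seidel, which is the method proposed in~\cite{MMN} for the unrefined
part of a mesh. Let $A$ be a nonsingular M-matrix with $A\one\ge0$, and keep
the notation $M$, $R$, $G$ and $T$. We assume the following \emph{angle
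condition}: there are constants $\Gamma>0$ and $\mu\ge0$, and weights
$\gamma_{xy}\ge0$, such that
\begin{equation}\label{eq:angle}
 -A_{xy}\le\gamma_{xy}
 \Bigl(\frac{(c(x)\cdot(y-x))_+}{|y-x|^2}+\mu\Bigr)\quad(y\ne x),
 \qquad\sum_{y\ne x}\gamma_{xy}\le\Gamma .
\end{equation}

The main example is the upwind finite-volume scheme on a Voronoi
mesh~\cite{EGH}. Add some boundary points, at which $v=0$, to the nodes. Let
$V_x$ be the Voronoi cell of $x$ in the cube, and $F_{xy}$ the face that it
shares with $V_y$. The scheme is
\[
 (Av)(x)=r(x)v(x)+\sum_y
 \frac{\operatorname{area}(F_{xy})}{\operatorname{vol}(V_x)\,\|y-x\|_2}
 \bigl(\eps+(p_{xy})_+\bigr)\bigl(v(x)-v(y)\bigr),
\]
where $p_{xy}=c(\frac{x+y}2)\cdot(y-x)$. Take
$\gamma_{xy}=\operatorname{area}(F_{xy})\|y-x\|_2/\operatorname{vol}(V_x)$.
The pyramids with apex $x$ and bases $F_{xy}$ lie in $V_x$ and do not overlap,
so $\sum_y\gamma_{xy}\le2d$. Also,
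$|p_{xy}-c(x)\cdot(y-x)|\le dL|y-x|^2/2$. Thus \eqref{eq:angle} holds with
\begin{equation}\label{eq:voronoi}
 \Gamma=2d,\qquad\mu=dL/2+\eps/h^2,
\end{equation}
where $h$ is now the least distance between two nodes. No shape regularity is
needed. The same constants apply to the exponentially fitted scheme, in which
$\eps+p_+$ is replaced by $p/(1-e^{-p/\eps})\le\eps+p_+$.

\subsection{Construction of the ordering}

We again refine an ordered list of classes, now of nodes. Randomly shifted
hierarchical partitions are a standard tool in approximation algorithms; see,
e.g.,~\cite{Arora}. What is particular here is the choice of planes. We use
$d+1$ families, whose normals are small perturbations of the local value of
$c$. Together, they reduce the diameter of a class, while each family orders
the strongly coupled pairs correctly.

\begin{algorithm}\label{alg:random}
Start with one class containing all nodes. For $s=1,\frac12,\frac14,\dots$,
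until all classes are single nodes, draw $\theta$ uniformly from $[0,1)$,
independently of earlier draws, and treat each class as follows. Let $a$ be
its first node in some fixed enumeration, and put $v_0=c(a)$ and
$v_i=c(a)+dLs\,e_i$ for $1\le i\le d$. Give each node $x$ of the class the
labels
\[
 \ell_i(x)=\Bigl\lfloor\theta+\frac{4\,v_i\cdot x}{dLs^2}\Bigr\rfloor,
 \qquad0\le i\le d .
\]
Split the class according to $(\ell_0,\dots,\ell_d)$, and arrange the
subclasses in decreasing lexicographic order of these labels.
\end{algorithm}

If $x$ and $y$ receive the same labels, then $|v_i\cdot(y-x)|<dLs^2/4$ for all
$i$. Since $v_i-v_0=dLs\,e_i$, this implies $|y-x|<s/2$. So every class has
diameter at most $s$ at the start of step $s$, and the algorithm ends after
$\Oh(\ln(2/h))$ steps.

\subsection{Theory}

\begin{lemma}\label{lem:random}
Let $c$ satisfy \eqref{eq:lip}. For any two nodes with $c(x)\cdot(y-x)>0$,
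Algorithm~\ref{alg:random} places $x$ before $y$ with probability at most
\[
 32d(d+1)\,\frac{L|y-x|^2}{c(x)\cdot(y-x)} .
\]
\end{lemma}

\begin{proof}
Put $p=c(x)\cdot(y-x)$ and $\delta=|y-x|$. Condition on the steps before step
$s$, and suppose that $x$ and $y$ still share a class. Then $|a-x|\le s$, and
so
\[
 v_i\cdot(y-x)\ge p-2dLs\delta\quad\text{for }0\le i\le d .
\]
This step can place $x$ before $y$ only if $\ell_i(x)>\ell_i(y)$ for some $i$.
That is impossible when $s\le s_0=p/(2dL\delta)$. For $s>s_0$, we use the fact
that $\lfloor\theta+\xi\rfloor>\lfloor\theta+\xi'\rfloor$ has probability at
most $(\xi-\xi')_+$. For each $i$, this gives the bound
$4\cdot2dLs\delta/(dLs^2)=8\delta/s$. The sum over $i$, and over the powers of
two $s>s_0$, is at most $16(d+1)\delta/s_0$, as claimed.
\end{proof}

\begin{theorem}\label{thm:random}
Let $c$ satisfy \eqref{eq:lip}, and let $A$ be a nonsingular M-matrix with
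$A\one\ge0$ that satisfies \eqref{eq:angle}. Put
\[
 \Lambda=\Gamma\bigl(32d(d+1)L+\mu\bigr),\qquad
 k_0=\bigl\lceil16\Lambda\|A^{-1}\|\bigr\rceil .
\]
Let $E^{(k)}=G_k\cdots G_1E^{(0)}$ be the error after $k$ point Gauss-Seidel
sweeps, whose orderings are drawn independently by
Algorithm~\ref{alg:random}. Then
\[
 \max_x\Ex\bigl|E^{(k)}(x)\bigr|\le2^{-\lfloor k/k_0\rfloor}\|E^{(0)}\|,
 \qquad
 \Ex\|G_k\cdots G_1\|\le n\,2^{-\lfloor k/k_0\rfloor}.
\]
In particular, $k_0\le C(1+(L+\eps/h^2)T)$ for the finite-volume schemes above,
on every Voronoi mesh.
\end{theorem}

\begin{proof}
The entry $A_{xy}$ is dropped when $x$ precedes $y$. So
Lemma~\ref{lem:random} and \eqref{eq:angle} give
\begin{equation}\label{eq:meanR}
 \Ex R\one\le\Lambda\one .
\end{equation}
Fix one ordering, and let $\sigma=4\Lambda$. Since $MG=R$ and $G\one\le\one$,
we have $(M+\sigma I)G\one\le R\one+\sigma\one$. The inverse of the M-matrix
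$M+\sigma I$ is non-negative, and is bounded above by both
$(A+\sigma I)^{-1}$ and $M^{-1}=(I-G)A^{-1}$. Hence
\[
 G\one\le(A+\sigma I)^{-1}R\one+\sigma(I-G)A^{-1}\one .
\]
Now take expectations, and write $\bar G=\Ex G$. From $A\one\ge0$ we get
$(A+\sigma I)^{-1}\one\le\one/\sigma$, so \eqref{eq:meanR} yields
\[
 \bar G\one\le\tfrac14\one+\sigma(I-\bar G)A^{-1}\one .
\]
Multiply by $\bar G^{\,i}$ and sum over $0\le i<k_0$. The last term
telescopes. Since $\bar G\ge0$ and $\bar G\one\le\one$, we obtain
\[
 k_0\bar G^{\,k_0}\one\le\Bigl(\frac{k_0}4+4\Lambda T\Bigr)\one
 \le\frac{k_0}2\one .
\]
By independence, it follows that
$\Ex\,G_k\cdots G_1\one=\bar G^{\,k}\one\le2^{-\lfloor k/k_0\rfloor}\one$. The
matrices $G_i$ are non-negative, so this gives the first bound, and summing
over the nodes gives the second. The last statement follows from
\eqref{eq:voronoi}.
\end{proof}

\begin{remark}
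A single ordering suffices if the error is measured in a mean sense. Fix
weights $\omega_x\ge0$ with sum one, such as normalized cell volumes. By
\eqref{eq:meanR} and Markov's inequality, an ordering drawn by
Algorithm~\ref{alg:random} satisfies $\omega^{\top}A^{-1}R\one\le2\Lambda T$
with probability at least $1/2$. If such an ordering is used in every sweep,
then \eqref{eq:decay} gives
\[
 \sum_x\omega_x\bigl|E^{(k)}(x)\bigr|\le\frac{2\Lambda T}k\,\|E^{(0)}\|
\]
for all $k\ge1$ and all initial errors.
\end{remark}

\section{Conclusions}\label{sec:concl}

The sign conditions in~\cite{MMN} are not needed for the idealized
boundary-layer preconditioner to be robust. For any Lipschitz field with a
bounded stability constant, a suitable ordering of the same blocks gives
$K=\Oh(1+\eps N^2)$ on uniform meshes and on Shishkin meshes for exponential
layers, with an additional term $\Oh(\sqrt\eps N\ln N)$ for parabolic layers.
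On Voronoi meshes, random orderings give a corresponding bound for point
Gauss-Seidel, in expectation.

Several questions remain. We do not know whether one fixed ordering gives a
mesh-independent bound in the maximum norm on Voronoi meshes. The analysis
assumes exact solves on the blocks, whereas a practical method would use
multigrid in the corners. For closed streamlines with $r=0$, the constant $T$
need not stay bounded, and our estimates are then not mesh independent.
Finally, the constants in the proofs are large, and we report no computations.
How these orderings compare with the heuristics of~\cite{BW,HP,LeB,Haut} at
practical mesh sizes has yet to be tested.

\end{document}
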